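# Successive Comparisons: Selecting the Order of Nested Models Without Paying for Their Number

Claude

*Autonomous unpublished manuscript*

## Abstract

The nested empirical risk (NER) method of Hajiani and Seyfe merges a list of $L$ models into a nested family. It selects the last index at which the minimum empirical risk drops by more than a threshold. Its guarantee rests on a union bound over the drops, which are called successive empirical excess risks (SEER). We ask how large the largest spurious SEER can really be, for arbitrary models in an arbitrary fixed order. For bounded losses, the Hoeffding exponent of one comparison holds for infinitely many comparisons at once. Under a Bernstein condition, all comparisons together cost $O((\log n)/n)$ beyond the complexity of the model being added, where $n$ is the sample size. In Gaussian regression with models of bounded dimension, the worst-case largest spurious SEER is

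$$(4+o(1))\,\frac{\sigma^2}{n}\,\log\min\{n,\log L\},$$

whereas the union bound requires $2\sigma^2(\log L)/n$. The constant 4 is sharp. We also find the sharp constant for classification with noisy labels.

## 1. Introduction

Modern learning systems try very many candidate models on the same data. Each new candidate is another chance to fit the noise, so the best empirical risk keeps falling after the best risk has been reached. A model selection method must decide which improvements are real.

The usual remedy is to charge for the number of candidates. Penalized methods attach summable weights to the models [2], and the extended BIC charges for the number of subsets of each size [7]. In Gaussian regression, a penalty of order $\sigma^2(\log L)/n$ is in general necessary for $L$ models of equal dimension [4]. Another tradition tests successive models and selects the last significant expansion [1]. Residual ratio thresholding follows it and divides the error probability among the tests [12].

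Hajiani and Seyfe [10] extend this second approach to any list of models, which they make nested by taking successive unions. If $K$ is the true order and each test has level $\delta$, their lower bound on the probability of correct selection is $1-(L-K+1)\delta$. They observe that this is vacuous for long lists, and they therefore assume a known maximum order.

This raises a question. **Does a test on successive differences have to pay for the number of models at all?**

An example suggests that it may not. Let an observation consist of $L\gg2^n$ independent fair bits, and let the loss of predictor $k$ be the $k$-th bit. All risks equal $1/2$, but the minimum empirical risk falls from about $1/2$ to $0$. The total overfitting is as large as possible, yet it arrives in small steps. We prove that overfitting always arrives in small steps when each added model is simple, whatever the dependence between the models.

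The closest earlier work is on rank verification. Gutmann and Maymin [9] showed that comparing a winner with the runner-up needs no multiplicity correction in certain location families. Hung and Fithian [11] extended this to exponential families with Schur-concave carrier, and Sood [16] to Gaussian vectors with any known covariance. These results concern the leaders of one fixed list. A nested family has a leader for every prefix, and the expected number of changes of leader can be of order $L$. Applying those results prefix by prefix therefore restores the multiplicity. In a uniformly random order there are only about $\log L$ changes [15], but we allow every order.

The Ladder of Blum and Hardt [5] also compares each model with the best earlier score. Its aim is to estimate the running minimum risk, for which they prove that an error of order $\sqrt{(\log L)/n}$ is unavoidable even for a fixed list. Our results show that this obstruction does not apply to spurious increments. To our knowledge, no earlier bound controls all these increments for arbitrary models without a $\log L$ term.

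The contributions are as follows.

1. We give simultaneous PAC bounds on the SEER for bounded losses, at slow and fast rates. They depend neither on $L$ nor on the complexity of the union (Section 4).
2. We determine the worst-case largest spurious SEER in Gaussian regression, with its leading constant. This identifies the critical constant in the threshold of [10] and separates NER from every penalty that depends only on index and dimension (Section 6).
3. We determine the corresponding constant for classification with bounded label noise (Section 7).

Sections 2 and 3 fix the notation and reduce the problem to one about records. Section 5 discusses which ways of sorting the models preserve the bounds, and Section 8 concludes. The theorems are proved in the appendices.

## 2. Preliminaries

Let $z_1,\dots,z_n$ be i.i.d. observations. For a predictor $f$ and a loss $l$, write

$$R(f)=\mathbb E\,l(z_1,f),\qquad R_{emp}(f)=\frac1n\sum_{i=1}^n l(z_i,f).$$

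A model $\mathcal M$ is a non-empty set of predictors. We write $R(\mathcal M)$ and $R_{emp}(\mathcal M)$ for the infima over $\mathcal M$. For bounded losses we take the models to be countable, to avoid questions of measurability. The fixed-design setting is introduced in Section 6. Logarithms are natural.

A function of the sample *has differences at most $c$* if changing one observation changes it by at most $c$. If $Y$ has differences at most $c/\sqrt n$, McDiarmid's inequality [6, Theorem 6.2] bounds each of $\mathbb P\{Y-\mathbb EY\ge x\}$ and $\mathbb P\{Y-\mathbb EY\le-x\}$ by $e^{-2x^2/c^2}$, for $x>0$.

## 3. Concepts and Definitions

The next two definitions follow [10].

**Definition 1 (Nesting Process).** Let $\{\bar{\mathcal M}_k\}_{k=1}^L$, with $L\le\infty$, be any list of models fixed before the sample is seen. Its nested family is $\mathcal M_k=\bar{\mathcal M}_1\cup\dots\cup\bar{\mathcal M}_k$. We assume that the risk attains its minimum on the union of all the models. The true order $K$ is the first index for which $\mathcal M_K$ contains a minimizer, denoted $f^*$.

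**Definition 2 (SEER and NER).** For $k\ge2$, the SEER is $\Delta_k=R_{emp}(\mathcal M_{k-1})-R_{emp}(\mathcal M_k)$. Given thresholds $\gamma_k$, put $T_k=\mathbb I\{\Delta_k>\gamma_k\}$ and $T_1=1$. The NER estimate is $\hat K=\sup\{k:T_k=1\}$.

We call $\Delta_k$ *spurious* if $k>K$. The gain of the $k$-th added model is

$$G_k=n\big(R_{emp}(f^*)-R_{emp}(\bar{\mathcal M}_k)\big).$$

A large spurious SEER forces the gains to break their record by a large margin.

**Lemma 3.** Let $t\ge0$, and let $c_j\ge0$ for all $j$. If $k>K$ and $n\Delta_k>c_k+t$, then

$$G_k-c_k>t+\max\{0,\ G_j-c_j:K<j<k\}.$$

*Proof.* Since $\Delta_k>0$, we have $R_{emp}(\mathcal M_k)=R_{emp}(\bar{\mathcal M}_k)$. The model $\mathcal M_{k-1}$ contains $f^*$ and every earlier $\bar{\mathcal M}_j$. Hence $n\Delta_k\le G_k-\max\{0,G_j:K<j<k\}$. Finally, $G_j\ge G_j-c_j$. ∎

## 4. Model Selection in Unbounded Nested Families

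In this section the loss takes values in $[0,1]$.

### 4.1 Simultaneous PAC Bounds on the SEER

The first theorem charges each test only for the model being added.

**Theorem 4.** Let $\rho_k\ge\mathbb E\sup_{f\in\bar{\mathcal M}_k}\big(R(f)-R_{emp}(f)\big)$. For every $n\ge1$, $L\le\infty$ and $t\ge1$,

$$\mathbb P\Big\{\exists k>K:\ \Delta_k>\rho_k+\frac t{\sqrt n}\Big\}\le50\,t^2e^{-t^2/2}.$$

*Proof.* See Appendix A. ∎

One may take $\rho_k=0$ for a single predictor, and twice the Rademacher complexity of its loss class for a general model. The exponent is optimal already for $L=2$. Indeed, for two predictors with complementary 0–1 losses of mean $1/2$, the probability $\mathbb P\{\Delta_2>t/\sqrt n\}$ tends to the standard normal tail at $t$.

We turn to fast rates. For a predictor $f$, let $g_f=l(\cdot,f^*)-l(\cdot,f)$ and

$$s(f)=\sum_i g_f(z_i),\qquad v(f)=\sum_i g_f(z_i)^2+n\,\mathbb Eg_f^2 .$$

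The complexity $r_k$ below is in the spirit of the offset complexities of [13].

**Theorem 5.** Let $0<\kappa\le1$, and let $r_k\ge0$ satisfy

$$\mathbb E\exp\Big(\kappa\sup_{f\in\bar{\mathcal M}_k}\big[s(f)+\kappa v(f)\big]\Big)\le e^{\kappa r_k}\qquad(k>K).\tag{1}$$

For every $n\ge2$, $L\le\infty$ and $0<\delta<1$,

$$\mathbb P\Big\{\exists k>K:\ n\Delta_k>r_k+\frac{30}\kappa\log\frac{n^3}\delta\Big\}\le\delta .$$

*Proof.* See Appendix B. ∎

**Corollary 6.** Suppose that each $\bar{\mathcal M}_k$ is finite. Suppose also that all predictors satisfy the Bernstein condition [3], $\mathbb Eg_f^2\le B\,(R(f)-R(f^*))$, with $B\ge1$. Then, for $n\ge2$ and with probability at least $1-\delta$,

$$\Delta_k\le\frac{4B\log|\bar{\mathcal M}_k|+120B\log(n^3/\delta)}n\qquad\text{for all }k>K.$$

*Proof.* Take $\kappa=1/(4B)$ and $x=\kappa g_f+\kappa^2g_f^2$. Then $e^x\le1+x+x^2$ and $x^2\le2\kappa^2g_f^2$. Therefore

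$$\mathbb Ee^{\kappa s(f)+\kappa^2v(f)}\le\exp\big(n\kappa\,\mathbb Eg_f+4n\kappa^2\,\mathbb Eg_f^2\big)\le1 .$$

Summing over $f\in\bar{\mathcal M}_k$ gives (1) with $r_k=\kappa^{-1}\log|\bar{\mathcal M}_k|$. ∎

Theorem 13 will show that the factor $\log n$ cannot be removed.

### 4.2 NER Order Selection Without a Maximum Order

If the thresholds bound all spurious SEERs with probability $1-\delta$, then

$$\mathbb P\{\hat K=K\}\ge\mathbb P\{T_K=1\}-\delta.\tag{2}$$

So NER is within $\delta$ of the same rule told that the list ends at $K$.

**Corollary 7.** Let $K\ge2$ and $\gamma_k=\rho_k+t/\sqrt n$ with $t\ge1$. Put $\rho_-=\mathbb E\sup_{f\in\mathcal M_{K-1}}(R(f)-R_{emp}(f))$. If

$$R(\mathcal M_{K-1})-R(f^*)\ge\rho_-+\rho_K+2t/\sqrt n,$$

then $\mathbb P\{\hat K=K\}\ge1-51t^2e^{-t^2/2}$, whatever models follow $\mathcal M_K$.

*Proof.* We have $\Delta_K\ge R_{emp}(\mathcal M_{K-1})-R_{emp}(f^*)$. The right side has mean at least $\gamma_K+t/\sqrt n$ and differences at most $2/n$. Hence $\mathbb P\{T_K=0\}\le e^{-t^2/2}$. Now apply (2) and Theorem 4. ∎

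The power still depends on the models listed *before* $K$. This is why our bounds do not conflict with minimax lower bounds for selecting among $L$ models.

## 5. The Effect of Model Sorting

The bounds fail if the list is sorted by empirical risk on the same sample. In the example of Section 1, moving the empirically best predictor to the second position gives $\Delta_2\approx1/2$. Two weaker forms of sorting are harmless.

**Corollary 8.** (a) Theorems 4 and 5 hold if the models and their order are chosen using an independent sample.

(b) Let each $\bar{\mathcal M}_k$ be chosen as a function of $T_2,\dots,T_{k-1}$ and tested at the threshold of Theorem 4 or 5. Suppose that $\bar{\mathcal M}_1$ contains a predictor with minimum risk among all that can be proposed. Then the probability that some $T_k$, $k\ge2$, equals 1 obeys the bound of that theorem.

*Proof.* For (a), condition on the independent sample. For (b), consider the fixed list proposed when every test returns 0. The actual list agrees with it up to and including the first test that returns 1. ∎

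## 6. Model Selection in Linear Regression

Let $y=\mu+\sigma\varepsilon$ with $\varepsilon\sim\mathcal N(0,I_n)$ and $\sigma$ known. A predictor is identified with its vector $\theta\in\mathbb R^n$ of fitted values, and $R_{emp}(\theta)=\|y-\theta\|^2/n$. Each $\bar{\mathcal M}_k$ is an affine subspace of dimension $d_k$. This covers linear models on any set of features, and also single predictors of any form ($d_k=0$). The list may depend on the covariates. The true order $K$ is the first index with $\mu\in\mathcal M_K$.

### 6.1 Sharp SEER Bounds in Linear Regression

The whole family enters only through the largest squared error of a predictor that fits at least as well as the truth:

$$W=\mathbb E\sup\Big\{\frac{\|\theta-\mu\|^2}{\sigma^2}:\ \theta\in\{\mu\}\cup\bigcup_{k>K}\bar{\mathcal M}_k,\ \ \|y-\theta\|\le\|y-\mu\|\Big\}.$$

Least squares over the union can incur an error of this size. The SEER pays only its logarithm.

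**Theorem 9.** For every $n\ge1$, $L\le\infty$ and $t\ge3$,

$$\sum_{k>K}\mathbb P\Big\{\Delta_k>\frac{\sigma^2}n(2d_k+t)\Big\}\le40\,W e^{-t/4}.$$

Moreover, $W\le\min\{4n,\ 16\log L+6\max_kd_k\}$.

*Proof.* See Appendix C. ∎

Put $\Lambda=\min\{n,\log L\}$. For bounded dimensions, Theorem 9 gives $\sup_{k>K}n\Delta_k/\sigma^2\le4\log\Lambda+O_{\mathbb P}(1)$. The next theorem shows that the constant is sharp.

**Theorem 10.** Fix $0<c<4$ and let $\Lambda\to\infty$. There are features $x_1,\dots,x_L\in\mathbb R^n$ and a mean $\mu\in\operatorname{span}(x_1)$ such that, for $\bar{\mathcal M}_k=\operatorname{span}(x_k)$,

$$\mathbb P\Big\{\exists k>1:\ \Delta_k>c\,\frac{\sigma^2}n\log\Lambda\Big\}\to1 .$$

*Proof.* See Appendix D. ∎

Some dependence on $d_k$ is necessary. For a chain of subspaces with $d_k=k$, the spurious values $n\Delta_k/\sigma^2$ are independent $\chi^2_1$ variables, and the union bound is essentially exact. Theorem 9 is useful when the list contains many models of moderate dimension.

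### 6.2 Consequences for Thresholds and Penalties

The regression threshold of [10] is

$$\gamma=c\,\frac{\sigma^2}nF_1^{-1}\Big(1-\frac{c_1\sigma^2}n\Big),\tag{3}$$

where $F_1$ is the $\chi^2_1$ distribution function. It was derived for one expansion by one parameter, with $c$ left free. It turns out to have a critical value at which it becomes valid for all lists.

**Corollary 11.** Fix $\sigma,c,c_1>0$, use (3) in NER, and let $n\to\infty$. Let $d(n)=o(\log n)$.

- If $c>2$, then $\mathbb P\{\hat K>K\}\to0$ uniformly over all lists, of any length, with $d_k\le d(n)$.
- If $c<2$, there are lists of one-feature models for which $\mathbb P\{\hat K>K\}\to1$.

*Proof.* We have $n\gamma/\sigma^2=(2c+o(1))\log n$. For $c>2$, apply Theorem 9 with $W\le4n$. For $c<2$, apply Theorem 10 with $L=\lceil e^n\rceil$ and a constant in $(2c,4)$. ∎

A penalty that depends only on the index and dimension of a model cannot reproduce the doubly logarithmic threshold.

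**Corollary 12.** Let $n=L\to\infty$ and $\sigma=1$, and let $\operatorname{pen}_L(k)$ be any real numbers. There are lists of single predictors on which NER with $\gamma_k=5(\log\log L)/n$ selects $K$ with probability tending to 1, while minimizing $nR_{emp}(\mathcal M_k)+\operatorname{pen}_L(k)$ selects $K$ with probability tending to 0.

*Proof.* By Theorem 9, NER overestimates with probability $O((\log L)^{-1/4})$. Let $\pi=\max_{k\ge2}\operatorname{pen}_L(k)-\operatorname{pen}_L(1)$, attained at $k_0$. Let $\theta_1=0$ and $s^2=2\log L$, and let $e_k$ be the standard basis.

If $\pi\le\log L$, take $\mu=0$ and $\theta_k=se_k$ for $k\ge2$. Then $K=1$. The largest gain is $2s\max_{k\ge2}\varepsilon_k-s^2=(2+o_{\mathbb P}(1))\log L$, so the penalized rule rejects index 1.

If $\pi>\log L$, take $\mu=\theta_{k_0}=(s/2)e_{k_0}$, and $\theta_k=ne_k$ for the other $k\ge2$. Then $K=k_0$. With probability tending to one, $R_{emp}(\mathcal M_{K-1})=R_{emp}(\mathcal M_1)$, and $n\Delta_K=(\tfrac12+o_{\mathbb P}(1))\log L$. So $T_K=1$, while the penalized rule prefers index 1 to $K$. ∎

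## 7. Applications

### 7.1 Subset Selection

List subsets $\mathcal I_k$ of $p$ features in any order that does not depend on $y$. By Theorem 9, the thresholds

$$\gamma_k=\frac{\sigma^2}n\Big(2|\mathcal I_k|+4\log\frac{160n}\delta\Big)$$

give $\mathbb P\{\hat K>K\}\le\delta$, for every design and every $p$. If the subsets are distinct and have size at most $d$, where $d\ge1$, then $L\le(p+1)^d$ and $160n$ may be replaced by $1000\,d\log(p+1)$. For fixed $d$, a union bound over all these subsets requires about $2d\log p$ in the parentheses.

### 7.2 Classification with Noisy Labels

Consider binary classification with the 0–1 loss. Suppose that $\mathbb P\{y\ne f^*(x)\mid x\}\le\eta$, where $0<\eta<1/2$, and put $\nu=\log\frac{1-\eta}\eta$. Let $N_k$ be the number of label vectors that $\bar{\mathcal M}_k$ produces on $x_1,\dots,x_n$. Here $n\Delta_k$ is the number of training errors saved by the $k$-th expansion.

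**Theorem 13.** (a) For every list and every $0<\delta<1$,

$$\mathbb P\Big\{\exists k>K:\ n\Delta_k>2\Big\lceil\frac1\nu\log\frac{nN_k}\delta\Big\rceil\Big\}\le\delta .$$

(b) Let $x$ be uniform on $[0,1]$, let the noise rate equal $\eta$, and let $0<c<2/\nu$. There are lists of single classifiers with $K=1$ such that $\mathbb P\{\exists k>1:n\Delta_k>c\log n\}\to1$ as $n\to\infty$.

*Proof.* See Appendix D. ∎

This setting satisfies the Bernstein condition with $B=1/(1-2\eta)$. Hence the rate $(\log n)/n$ in Corollary 6 is optimal.

## 8. Conclusion

When a nested family is built in a fixed order, a test on successive differences must pay for the model being added and for very little else. The extra cost does not affect the exponent at the slow rate, and it is of order $(\log n)/n$ at the fast rate. In Gaussian regression its leading term is $4\sigma^2n^{-1}\log\min\{n,\log L\}$. NER therefore needs no prior bound on the order. We have not optimized the constants in Theorem 5 or the coefficient of $d_k$ in Theorem 9, and the boundary case $c=2$ of Corollary 11 remains open.

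## Appendix A. Proof of Theorem 4

A running maximum crosses each level at most once, so the events "model $k$ makes the crossing" are disjoint. A large jump places the sample deep inside one of these events. We show that only a small fraction of a rare event lies deep inside it.

For $F\ge0$, let $\operatorname{Ent}F=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$. Let $\operatorname{Ent}_i$ be the same functional along a *line*, on which only $z_i$ varies. We use

$$\mathbb EF\cdot\log\frac1{\mathbb P\{F>0\}}\le\operatorname{Ent}F\le\sum_i\mathbb E\operatorname{Ent}_iF.\tag{4}$$

The left side is Jensen's inequality and the right side is sub-additivity [6, Theorem 4.10]. With $F'$ an independent copy of $F$, we also use

$$\operatorname{Ent}F\le\frac{\operatorname{Var}F}{\mathbb EF},\qquad \operatorname{Ent}F\le\tfrac12\mathbb E\big[(F-F')(\log F-\log F')\big].\tag{5}$$

The first bound follows from $\log x\le x-1$. The second, for $F>0$, follows from $\mathbb E\log F\le\log\mathbb EF$.

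**Lemma A.1.** Let $H$ have differences at most $1/\sqrt n$. Suppose that $\mathbb P\{H>0\}\le e^{-2m^2}$ with $0<m\le\sqrt n$. Then $\mathbb P\{H>w\}\le e^{1-wm/3}\,\mathbb P\{H>0\}$ for all $w\ge0$.

*Proof.* Let $f=(H-1/\sqrt n)_+$. On any line,

$$\operatorname{Var}_i(f^2)=\tfrac12\mathbb E_i\big[(f-f')^2(f+f')^2\big]\le\tfrac2n\mathbb E_if^2,$$

so $\operatorname{Ent}_i(f^2)\le2/n$. If $H\le0$ at the sample, then $f$ vanishes on every line through it. Hence (4) gives $2m^2\,\mathbb Ef^2\le2\,\mathbb P\{H>0\}$.

Since $1/\sqrt n\le1/m$, the event $H>3/m$ implies $f>2/m$. Markov's inequality gives $\mathbb P\{H>3/m\}\le\frac14\mathbb P\{H>0\}$. Now apply this to $H-3j/m$ for $j=0,1,\dots$ ∎

*Proof of Theorem 4.* The bound exceeds 1 for $1\le t\le3$, so let $t\ge3$. Define

$$Y_0=\sqrt n\,\big(R(f^*)-R_{emp}(f^*)\big),\qquad Y_k=\sqrt n\,\big(R(f^*)-R_{emp}(\bar{\mathcal M}_{K+k})-\rho_{K+k}\big),$$

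and $Y_k^*=\max_{0\le j\le k}Y_j$. All these variables have differences at most $1/\sqrt n$, and $\mathbb EY_k\le0=\mathbb EY_0$. By Lemma 3, it suffices to bound the probability that $Y_k>Y^*_{k-1}+t$ for some $k$. We distinguish three ranges for $Y^*_{k-1}$.

*Low range: $Y^*_{k-1}<-t/2$.* Then $Y_0<-t/2$, which has probability at most $e^{-t^2/2}$.

*Middle range: $-t/2\le Y^*_{k-1}<5t$.* Cover this range by $\lceil11t^2/2\rceil$ intervals $[m-1/t,m)$, and put $u=t-1/t$. A jump from such an interval implies the event $E_k=\{Y^*_{k-1}\le m,\ Y_k\ge m+u\}$. Let $k_0$ be the first index with $\mathbb EY^*_{k_0}\ge m+u/2$, or $\infty$ if there is none.

- For $k<k_0$, $E_k$ implies $Y_k^*\ge m+u$. The latter events increase with $k$, and each has probability at most $e^{-u^2/2}$.
- For $k>k_0$, $E_k$ implies $Y^*_{k_0}\le m$, which has probability at most $e^{-u^2/2}$.
- For $k=k_0$, $E_k$ implies $Y_{k_0}-Y_0\ge u$, which has probability at most $e^{-u^2/2}$.

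Since $u^2\ge t^2-2$, this range contributes at most $3e\,(11t^2/2+1)\,e^{-t^2/2}$.

*High range: $Y^*_{k-1}\ge5t$.* Put $H_{k,m}=\min\{Y_k-m,\ m-Y^*_{k-1}\}$. A jump in this range gives $H_{k,m}>t/3$ for some $m\in(t/4)\mathbb Z$ with $m\ge5t$. For fixed $m$, the events $\{H_{k,m}>0\}$ are disjoint. Each has probability at most $\mathbb P\{Y_k>m\}\le e^{-2m^2}$, and is empty if $m>\sqrt n$. Lemma A.1 therefore gives $\sum_k\mathbb P\{H_{k,m}>t/3\}\le e^{1-tm/9}$. The sum over $m$ is at most

$$\frac{e^{1-5t^2/9}}{1-e^{-t^2/36}}\le13\,e^{-t^2/2}.$$

The three contributions total at most $(45t^2+23)e^{-t^2/2}\le50t^2e^{-t^2/2}$. ∎

## Appendix B. Proof of Theorem 5

Let $u=10\kappa^{-1}\log(n^3/\delta)$, so that $\kappa u\ge20$. Since $n\Delta_k\le n$, we may assume $u\le n$.

*Step 1: localization.* Take multiples $m\in[u,n]$ and $a\in[0,2n]$ of $u$. There are at most $3n^2/u^2$ such pairs. For $k>K$, let $A_k$ be the value of

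$$\sup_{f\in\bar{\mathcal M}_k}\min\big\{s(f)-r_k-m,\ \ 2u-|v(f)-a|\big\}$$

clipped to $[-u,u]$. Put $C_k=\max\{-u,\ A_j:K<j<k\}$ and $H_k=\min\{A_k,-C_k\}$.

Suppose that $n\Delta_k>r_k+3u$, and let $D=\max\{0,G_j-r_j:K<j<k\}$. By Lemma 3, some $f\in\bar{\mathcal M}_k$ has $s(f)-r_k>D+3u$. Choose $m\in[D+u,D+2u)$ and $a\in(v(f)-u,v(f)]$. For this pair, $A_k=u$ and $C_k=-u$. It therefore suffices to bound $\sum_k\mathbb P\{H_k=u\}$ for each pair.

*Step 2: rarity and variance.* Fix a pair and put $V=a+3u$. The events $\{H_k>0\}$ are disjoint. If $H_k>0$, some $f\in\bar{\mathcal M}_k$ has $s(f)>r_k+u$ and $v(f)\ge(a-2u)_+$. By (1) and Markov's inequality,

$$\mathbb P\{H_k>0\}\le e^{-\kappa u-\kappa^2(a-2u)_+}\le e^{-\kappa^2V/5}.\tag{6}$$

A superscript $(i)$ means that $z_i$ is replaced by an independent copy $z_i'$, and $\mathbb E'$ averages over this copy. The replacement changes each of $s(f)$ and $v(f)$ by at most $|g_f(z_i)|+|g_f(z_i')|$. In particular, $H_k$ has differences at most 2. For $A\in\{A_k,C_k\}$ we claim that

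$$\sum_i\mathbb E'\,(A-A^{(i)})_+^2\le2V.\tag{7}$$

If $A=-u$, the left side is zero. Otherwise, choose a predictor $f$ whose value exceeds $-u$ and is within $\xi$ of the supremum defining $A$. Then $v(f)\le V$, and $A-A^{(i)}\le\xi+|g_f(z_i)|+|g_f(z_i')|$ for every $i$. Squaring, summing and letting $\xi\to0$ proves (7).

*Step 3: entropy.* Write $H=H_k$, $\lambda=\kappa/10$ and $F=e^{\lambda H}\mathbb I\{H>2\}$. Consider a line through the sample.

- If $H\le0$ at the sample, then $F$ vanishes on the line.
- If $H>0$ at the sample but $H\le2$ somewhere on the line, then $F\le e^{4\lambda}\le2$ on the line. By (5), $\operatorname{Ent}_iF\le2$.
- If $H>2$ on the whole line, then (5) and $e^{2\lambda}\le2$ give

$$\operatorname{Ent}_iF\le\lambda^2\,\mathbb E_i\mathbb E'\big[\min\{F,F^{(i)}\}\,(H-H^{(i)})^2\big].$$

Next, $(H-H^{(i)})^2\le(A_k-A_k^{(i)})^2+(C_k-C_k^{(i)})^2$. For $A\in\{A_k,C_k\}$, exchanging $z_i$ and $z_i'$ shows that

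$$\mathbb E\big[\min\{F,F^{(i)}\}(A-A^{(i)})^2\big]\le2\,\mathbb E\big[F\,(A-A^{(i)})_+^2\big].$$

Together with (4), (6) and (7), these bounds give

$$\frac{\kappa^2V}5\,\mathbb EF\le2n\,\mathbb P\{H>0\}+8\lambda^2V\,\mathbb EF .$$

Since $V\ge3u$, we obtain $\mathbb EF\le7n\,\mathbb P\{H>0\}/(\kappa^2u)$. Also, $F=e^{\lambda u}$ on $\{H=u\}$. Summing over $k$ by disjointness, and then over the pairs, bounds the required probability by

$$\frac{21\,n^3}{\kappa^2u^3}\,e^{-\lambda u}=\frac{21\,\delta}{\kappa^2u^3}\le\delta.\qquad∎$$

## Appendix C. Proof of Theorem 9

We move each sample that produces a large SEER in the direction that reduces the gain of the responsible model. This increases its probability by a factor of about $e^{t/4}$. We then show that few models can be moved to the same point, because their fitted vectors must form obtuse angles.

Translate and rescale so that $\mu=0$ and $\sigma=1$. Let $P_k$ be the orthogonal projection onto the direction space of $\bar{\mathcal M}_k$, and let $a_k$ be the point of $\bar{\mathcal M}_k$ nearest to 0, so that $P_ka_k=0$. At a data vector $z$, the fitted vector and the gain are

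$$p_k(z)=a_k+P_kz,\qquad G_k(z)=2\langle p_k,z\rangle-\|p_k\|^2=2\langle a_k,z\rangle-\|a_k\|^2+\|P_kz\|^2 .$$

The function $G_k$ is convex, with gradient $2p_k$. Put $D_k=G_k-2d_k$ and $h=t-2\ge1$. By Lemma 3, it suffices to bound the sum of the Gaussian measures of

$$E_k=\big\{x:\ D_k(x)>t+\max\{0,D_j(x):K<j<k\}\big\}.$$

*Step 1: the map.* We drop the index $k$ in Steps 1 and 2. On the open set $U=\{D>2\}$ we have $p\ne0$. For $z\in U$, let $\tau=\tau(z)>0$ solve

$$2\tau\|p\|^2+\tau^2\|Pz\|^2=h,\tag{8}$$

and put $\Psi(z)=z+\tau p(z)$. The map $\Psi$ is smooth, and $G(\Psi(z))=G(z)+h$.

We claim that $E\subseteq\Psi(U)$. For $x\in E$ and $r\ge0$, the point $z_r=(I-P)x-ra+Px/(1+r)$ solves $z_r+rp(z_r)=x$. Its gain is

$$G(z_r)=2\langle a,x\rangle-(1+2r)\|a\|^2+\frac{\|Px\|^2}{(1+r)^2}.$$

This is continuous in $r$, starts at $G(x)$, and tends to $0$ or $-\infty$. So it equals $G(x)-h>2d+2$ for some $r>0$. For that $r$ we have $z_r\in U$ and $\tau(z_r)=r$, which proves the claim.

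*Step 2: change of measure.* Since $\|p\|^2=\|a\|^2+q$ with $q=\|Pz\|^2$, the number $\tau$ depends on $z$ only through $q$. Differentiating (8) gives

$$\tau'(q)=-\frac{2\tau+\tau^2}{2\,(\|a\|^2+(1+\tau)q)}.$$

The derivative of $\Psi$ is $I+\tau P+2\tau'(q)\,p\,(Pz)^{T}$. By the matrix determinant lemma, its determinant is

$$(1+\tau)^d\Big(1-\frac{(2\tau+\tau^2)\,q}{(1+\tau)(\|a\|^2+(1+\tau)q)}\Big)\in(0,e^{\tau d}].$$

By (8), $h\le(2\tau+\tau^2)\|p\|^2$. Therefore

$$\|\Psi(z)\|^2-\|z\|^2=\tau G(z)+(\tau+\tau^2)\|p\|^2\ge\tau G(z)+h/2 .$$

Let $J=U\cap\Psi^{-1}(E)$, and let $\phi$ be the standard Gaussian density. The area formula gives $\int_{\Psi(J)}\phi\le\int_J(\phi\circ\Psi)\,|\det\nabla\Psi|$, whether or not $\Psi$ is injective. Since $\Psi(J)=E$, restoring the index and summing yields

$$\sum_{k>K}\mathbb P\{\varepsilon\in E_k\}\le e^{-h/4}\int\sum_{k:\,z\in J_k}e^{-\tau_k(z)D_k(z)/2}\ \phi(z)\,dz.\tag{9}$$

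*Step 3: counting.* Fix $z$, and let $w(z)$ be the supremum in the definition of $W$ at $y=z$. If $z\in J_k$, then $G_k(z)>0$, so $0<\|p_k\|^2\le w(z)$. Divide these indices into classes according to

$$i\le D_k(z)<i+1\quad(i=2,3,\dots),\qquad S<\|p_k\|^2\le2S\quad\big(S=\tfrac{w(z)}2,\tfrac{w(z)}4,\dots\big).$$

Let $j<k$ lie in one class. Since $\Psi_k(z)\in E_k$ and $D_j$ is convex,

$$D_k(z)+h>h+2+D_j(\Psi_k(z))\ge h+2+D_j(z)+2\tau_k\langle p_j,p_k\rangle .$$

Thus $2\tau_k\langle p_j,p_k\rangle<-1$. By (8), $2\tau_k\le h/S$, and so $\langle p_j,p_k\rangle<-S/h$. We now use Rankin's argument [14]. If the class has $N$ members, then

$$0\le\Big\|\sum p_k\Big\|^2\le2SN-N(N-1)S/h,$$

so $N\le2h+1\le3h$.

Within the class, $\tau_k\ge\tau_S$, where $\tau_S>0$ solves $2\tau_S+\tau_S^2=h/(2S)$. Moreover,

$$\sum_{i\ge2}e^{-\tau_Si/2}\le\frac2{\tau_S}e^{-\tau_S/2}\le\frac4{2\tau_S+\tau_S^2}=\frac{8S}h .$$

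The inner sum in (9) is therefore at most $\sum_S24S=24\,w(z)$. So (9) is at most $24e^{1/2}We^{-t/4}\le40We^{-t/4}$.

*Step 4: bounds on $W$.* If $\|z-\theta\|\le\|z\|$, then $\|\theta\|\le2\|z\|$, which gives $W\le4n$. If also $\theta\in\bar{\mathcal M}_k$, then

$$\|\theta\|^2\le4\langle\theta,z\rangle-\|\theta\|^2\le Q_k:=4\langle a_k,z\rangle-\|a_k\|^2+4\|P_kz\|^2 .$$

For standard Gaussian $z$, we have $\mathbb Ee^{Q_k/16}=2^{d_k/2}e^{-\|a_k\|^2/32}$. By Jensen's inequality,

$$W\le16\log\Big(1+\sum_{k>K}2^{d_k/2}\Big)\le16\log L+6\max_kd_k.\qquad∎$$

## Appendix D. Proofs of Theorems 10 and 13

Both lower bounds use a random list whose gains are i.i.d. given the data. Averaging over the list then yields a deterministic list with the same property.

**Lemma D.1.** Let $G,G_2,\dots,G_L$ be i.i.d. Let $t,p>0$, and let $q$ be a positive integer. Suppose that $\mathbb P\{G>(r+1)t\}\ge p\,\mathbb P\{G>rt\}>0$ for $r=0,\dots,q-1$. Then $G_k>t+\max\{0,G_2,\dots,G_{k-1}\}$ for some $k\le L$, with probability at least

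$$1-e^{-pq}-e^{-(L-1)\mathbb P\{G>qt\}}.$$

*Proof.* Extend the sequence indefinitely, and let $k_r$ be the first index with $G_{k_r}>rt$. Call trial $r$ a success if $G_{k_r}>(r+1)t$. A success gives the required jump. If trial $r$ fails, then $k_{r+1}>k_r$. By the strong Markov property, each of the $q$ trials succeeds with probability at least $p$, given that the earlier ones failed. Finally, $\mathbb P\{k_q>L\}\le e^{-(L-1)\mathbb P\{G>qt\}}$. ∎

*Proof of Theorem 10.* Take $\sigma=1$. We may assume that $L$ is finite, since for $L=\infty$ we can use $\lceil e^n\rceil$ features and then repeat one. Choose $0<\xi<1/10$ so that $\alpha=\frac{1+3\xi}{4(1-\xi)}$ satisfies $c\alpha<1$.

We first use single predictors in $\mathbb R^{n-1}$, with mean $\theta_1=0$ and standard Gaussian noise $\zeta$. Let $\theta_2,\dots,\theta_L$ be independent and uniform on the sphere of radius $s=\sqrt{\xi\Lambda}$. Condition on a value of $\zeta$ with $\big|\|\zeta\|^2/n-1\big|\le n^{-1/4}$, an event whose probability tends to one. The gains are then i.i.d. copies of $G=2s\|\zeta\|X-s^2$, where $X$ has density $f(x)\propto(1-x^2)^{(n-4)/2}$. Put

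$$u_0=\frac{(1+\xi)s}{2\|\zeta\|},\qquad u_1=\frac{(1+2\xi)s}{2\|\zeta\|},\qquad\psi=\frac{nu_1}{1-u_1^2}.$$

For large $\Lambda$ we have $u_1^2\le\xi$, and $-(\log f)'\le\psi$ on $[0,u_1]$. Hence, for $0\le x\le u_0$,

$$\mathbb P\{X>x\}\ge f(x)\,\frac{1-e^{-\psi(u_1-u_0)}}\psi .$$

Here $\psi(u_1-u_0)\ge n\xi s^2/(4\|\zeta\|^2)\to\infty$. So the hazard rate of $G$ on $[-s^2,\xi s^2]$ is at most $(1+o(1))\psi/(2s\|\zeta\|)$, which is at most $\alpha$ for large $\Lambda$.

Apply Lemma D.1 with $t=c\log\Lambda$, $q=\lfloor\xi^2\Lambda/t\rfloor$ and $p=e^{-\alpha t}=\Lambda^{-c\alpha}$. Then $pq\to\infty$. Since $\mathbb P\{G>-s^2\}=1/2$, we also have

$$\mathbb P\{G>qt\}\ge\tfrac12e^{-\alpha(1+\xi)s^2}\ge\tfrac12L^{-\xi}.$$

Thus some $n\Delta_k$ exceeds $t$ with probability tending to one. Fix deterministic $\theta_k$ with this property.

Finally, let $x_k=(1,\theta_k/\beta)\in\mathbb R^n$, $\mu=\beta x_1$ and $\varepsilon=(\varepsilon_1,\zeta)$. As $\beta\to\infty$, the squared distance from $y$ to $\operatorname{span}(x_k)$ tends to $\|\zeta-\theta_k\|^2$. The list is finite and the inequality $n\Delta_k>t$ is strict. By Fatou's lemma, a large enough $\beta$ loses at most $1/n$ in probability. ∎

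*Proof of Theorem 13(a).* Condition on the covariates, and let $A=\{i:y_i\ne f^*(x_i)\}$. A classifier that differs from $f^*$ on the index set $D$ has gain $X_D=2|A\cap D|-|D|$. Fix $k>K$, an integer $m\in[0,n-1]$, and a set $D$ arising from $\bar{\mathcal M}_k$. The event $\mathcal E=\{G_j\le m\text{ for all }K<j<k\}$ is preserved when an element is removed from $A$.

Let $b_r=\mathbb P(\mathcal E\cap\{|A\cap D|=r\})$. For any set $A_0$ and $i\in A_0$, the noise condition gives $\mathbb P\{A=A_0\}\le e^{-\nu}\,\mathbb P\{A=A_0\setminus\{i\}\}$. Counting the pairs $(A_0,i)$ with $i\in A_0\cap D$, as in the local LYM inequality, we obtain

$$(r+1)\,b_{r+1}\le e^{-\nu}(|D|-r)\,b_r .$$

Thus $b_{r+1}\le e^{-\nu}b_r$ whenever $2r\ge|D|$. For $h=\lceil\nu^{-1}\log(nN_k/\delta)\rceil$, it follows that

$$\mathbb P(\mathcal E\cap\{X_D>m+2h\})\le e^{-\nu h}\,\mathbb P(\mathcal E\cap\{X_D>m\})\le\frac\delta{nN_k}\,\mathbb P(\mathcal E\cap\{G_k>m\}).$$

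By Lemma 3, $n\Delta_k>2h$ implies the event on the left for some $D$ and $m$. For fixed $m$, the events on the right are disjoint as $k$ varies. Summing over the $N_k$ sets $D$, then over $k$, and then over the $n$ values of $m$ gives $\delta$. ∎

*Proof of Theorem 13(b).* Divide $[0,1]$ into $n^3$ equal cells. The first classifier is $f^*$. Each later one flips $f^*$ on each cell independently with probability $\xi$. With probability tending to one, the covariates lie in distinct cells and $\big||A|-\eta n\big|\le n^{2/3}$. Given such data, the gains are i.i.d. copies of a difference of independent binomials,

$$G=\operatorname{Bin}(|A|,\xi)-\operatorname{Bin}(n-|A|,\xi).$$

Choose $\alpha\in(\nu/2,1/c)$, and tilt the law of $G$ by $e^{\alpha G}$. Up to a shift, the tilted law is that of a sum of independent Bernoulli variables. Its mean is

$$\xi n\big(\eta e^\alpha-(1-\eta)e^{-\alpha}+O(\xi)+o(1)\big).$$

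Since $\alpha>\nu/2$, for small fixed $\xi$ and large $n$ this is at least $3bn$, with a constant $b>0$. Such a law is unimodal, with its modes within 1 of its mean [8]. Hence $\mathbb P\{G=j+1\}\ge e^{-\alpha}\mathbb P\{G=j\}$ for $0\le j\le2bn$. Summing a geometric series gives

$$\mathbb P\{G>j+1\}\ge(e^{-\alpha}-o(1))\,\mathbb P\{G>j\}$$

uniformly for $0\le j\le bn$. Apply Lemma D.1 with $t=\lceil c\log n\rceil$, $q=\lfloor bn/t\rfloor$, $p=n^{-c\alpha-o(1)}$ and $L$ sufficiently large. Since $c\alpha<1$, we have $pq\to\infty$. ∎
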